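# The Memory Cost of Distributed Multiaccess of On-Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ users who share $N$ independent Bernoulli on-off channels with known availabilities $\eta_1\ge\dots\ge\eta_N$. Each user has a private throughput target and cannot tell a collision from an off channel. Users are time-invariant probabilistic automata. We ask how many states they need to come within $\epsilon$ of their targets whenever a central controller could meet those targets by time sharing. Fix $K$ and the channels, put $\eta_k=0$ for $k>N$, and let $L=\ln(1/\epsilon)$. If at most one availability lies strictly between $\eta_K$ and $\eta_1$, a number of states independent of $\epsilon$ suffices. Otherwise, $\Theta((L/\ln L)^{1/2})$ states are necessary and sufficient when the settling time is a sufficiently large polynomial in $1/\epsilon$. In this second case, $\Omega((L/\ln L)^{1/4})$ states remain necessary with unlimited settling time, and this order is attained for three distinct channels and $K\ge6$. For named links on a conflict graph that observe all transmissions and have unlimited settling time, bounded memory suffices exactly when the graph has no induced path on four vertices.

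*Index terms*—Multiaccess, distributed learning, finite memory, throughput optimality.

## I. Introduction

When agents divide randomly available resources without a coordinator, each one must infer from experience what the others need. This paper asks how much an agent has to remember if the group is to perform as well as a central allocator.

Chen and Tong [1] studied users with private throughput targets on $N$ on-off channels, and asked whether the absence of coordination must cost throughput. For $K\le N$, their policy has finite regret against the best fixed assignment of channels. It relies on detection periods that lengthen forever, so its users keep unbounded counters. Standard throughput-optimal schedulers likewise keep a queue length or an adapted real parameter at each user [2], [3].

It is not clear that such bookkeeping is needed. A user knows her own target exactly and can build it into her transition probabilities. With a few states and very small probabilities she can also wait for very long times. One might therefore hope that a fixed number of states, suitably tuned, gives any desired accuracy. We determine exactly when this is true and how fast memory must grow when it is false.

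### A. Summary of Results

Our benchmark is the full centralized region, including time sharing and the case $K>N$:

$$
\mathscr R=\Big\{\mathbf r\ge0:\ \sum_{i\in J}r_i\le\eta_1+\dots+\eta_{|J|}\ \text{ for all }J\subseteq\{1,\dots,K\}\Big\}.\tag{1}
$$

Call channel $k$ *intermediate* if $\eta_K<\eta_k<\eta_1$. The table gives the number of states per user needed to come within $\epsilon$ of every $\mathbf r\in\mathscr R$. Here $K$ and the channels are fixed and $L=\ln(1/\epsilon)\to\infty$.

| Intermediate channels | Large polynomial settling time | Unlimited settling time |
|---|---|---|
| at most one | $\Theta(1)$ | $\Theta(1)$ |
| at least two | $\Theta\big((L/\ln L)^{1/2}\big)$ | $\Omega\big((L/\ln L)^{1/4}\big)$ |

The last bound is tight for three distinct channels and $K\ge6$.

Thus bounded memory is enough for three users on any channels, and for any fixed number of users on identical channels. It is not enough for four users on three distinct channels. Measured in bits, the requirement is either bounded or $\Theta(\log\log(1/\epsilon))$.

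The policies behind the polynomial-time bounds need no identifiers and no common starting slot. They recover from arbitrary initial states and use only an upper bound on the number of users. In particular, the losses anticipated in [1] for time sharing and for $K>N$ can be made arbitrarily small on Bernoulli channels when $K$ is finite.

The lower bounds hold even for named users who start together and exchange control messages of bounded size. They extend to every conflict graph that contains an induced path on four vertices.

Three restrictions apply. Channel states are independent over time, whereas [1] allows renewal processes. Only writable memory is counted, so the transition table is read-only and may contain real numbers. Constants depend on $K$ and on the channels.

### B. Related Work

Max-weight scheduling [2] and adaptive CSMA [3] stabilize the interior of the centralized region in general networks. Neither bounds the state kept by a user. Recording a target or a service rate to accuracy $\epsilon$ in the obvious way takes about $\log(1/\epsilon)$ bits, exponentially more than the policies below use.

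Park and van der Schaar [4] showed that one slot of memory brings the total throughput of a single channel arbitrarily close to one. Zame, Xu and van der Schaar [5] learn a collision-free rotation with finite automata. These works do not treat arbitrary private targets on unequal channels. Zhang, Combes and Yang [6] find a performance floor for time-invariant finite-state controllers in a symmetry-breaking task. The obstruction studied here is different, since it persists for named users with noiseless feedback.

Our way of counting memory comes from Hellman and Cover [7] and Leighton and Rivest [8]. Their automata see an unknown parameter only through samples. Our users know their parameters and may encode them in any way, which is the main difficulty in the lower bounds. We know of no earlier result showing that throughput optimality forces memory to grow under such freedom.

The closest mathematical result is due to Niazadeh, Paes Leme and Schneider [9]. They ask when a vertex of a polytope can be sampled with mean exactly $\mathbf r$, using only coins of biases $r_i$. This is possible precisely for affine sections of the unit cube, with Sampford sampling [10] as a special case. Applied to the rescaled sum-rate face of $\mathscr R$, their condition gives the same dividing line as ours. Their impossibility proof needs both exact sampling and coin-only access, and we assume neither.

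We borrow several devices:

- the Bernoulli race [11];
- comparison through exponentially rare events [12];
- naming by repeated random choice [13];
- signalling through deliberate transmissions [14];
- the stability of stationary laws under relative perturbations [15].

## II. System Model and Assumptions

### A. Channel Model

In each slot, channel $k$ is on with probability $\eta_k$, independently across slots and channels. We assume $1\ge\eta_1\ge\dots\ge\eta_N>0$ and put $\eta_k=0$ for $k>N$.

An *assignment* is a permutation $\sigma$ of $\{1,\dots,K\}$. It gives user $i$ the rate $\eta_{\sigma(i)}$. By the description of the vertices of a polymatroid [16], $\mathscr R$ is the convex hull of the rate vectors of assignments and of the vectors obtained from them by zeroing coordinates. No causal controller can exceed (1), because successful users occupy distinct channels.

### B. User Action and Feedback

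Actions and feedback follow [1]. In each slot a user picks one channel and either transmits on it or senses it. She receives $a$ if that channel is on and no other user transmits on it, and $\bar a$ otherwise. A transmission succeeds exactly when its feedback is $a$. Users always have packets to send.

### C. Memory and Performance

An *$S$-state policy* gives each user an automaton with at most $S$ states and a designated initial state. The state determines the action. The next state is drawn with private randomness from a distribution that depends on the current state, the feedback and the user's own target. The dependence on the target is arbitrary. There is no external clock.

The design may depend on $K$, the channels and $\epsilon$. Randomized actions are covered by recording the action in the state, which multiplies $S$ by at most $2N$.

Let $G_i(t)$ be the expected number of successes of user $i$ in the first $t$ slots. A policy is *$(\epsilon,n)$-efficient* if

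$$
G_i(t)\ge(r_i-\epsilon)\,t\qquad\text{for all }\mathbf r\in\mathscr R,\text{ all }i,\text{ and all }t\ge n.
$$

We call $n$ the *settling time*. For $n=\infty$ we require only $\liminf_t G_i(t)/t\ge r_i-\epsilon$. Let $S(\epsilon,n)$ be the least $S$ for which an $(\epsilon,n)$-efficient policy exists. Throughout, $\epsilon$ is sufficiently small.

## III. A Distributed Finite-State Access Policy

The policy alternates between short meetings, in which the users draw a random assignment, and long access periods, in which they use it. Let $\delta$ be a sufficiently small constant multiple of $\epsilon$.

### A. Dialogues

We first describe the computation in a meeting as if the users had names and a reliable broadcast link.

A *dialogue* has a public *word*, taken from a finite set that does not depend on $\delta$. Each user also has a private *register* with $M$ values, initially zero. At each step the word names a speaker. She draws a new word and a new value of her register, using the old word, her register and her target. The dialogue ends when the word displays a final assignment $\sigma$. We require

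$$
\mathbb E\,\eta_{\sigma(i)}\ge r_i-O(\delta)\qquad\text{for all }\mathbf r\in\mathscr R\text{ and all }i.\tag{2}
$$

We write $T$ for a bound, uniform in $\mathbf r$, on the mean number of steps.

A *race* among finitely many coins repeatedly picks one uniformly and tosses it, until a head appears. Each coin wins with probability proportional to its bias.

### B. Policy State and State Transition

Fix a dialogue for each number $K'\le K$ of users, with common bounds $M$ and $T$. Put

$$
\kappa=\frac{\delta}{T+\delta^{-3}},\qquad\lambda=\delta\kappa .
$$

Every user runs the following automaton, and keeps her state when no listed transition occurs.

| State | Action | Transition |
|---|---|---|
| Access$(1)$ | transmit on channel 1 | to Idle with probability $\lambda$ |
| Access$(k)$, $k\ge2$ | transmit on channel $k$ | to Check$(k)$ with probability $\delta$ |
| Check$(k)$ | sense channel 1 | to Pause on $a$, to Access$(k)$ on $\bar a$ |
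| Idle | sense channel 1 | to Pause on $a$ |
| Pause | sense channel 1 | to Jam with probability $\delta^2$ |
| Jam | transmit on channel 1 | to Listen with probability $\delta^3$ |
| Listen | sense channel 1 | start a meeting on $a$ |

Pause, Jam, Listen and the states of a meeting are *control states*. In every control state, a *timeout* occurs with probability $\kappa$ per slot. It overrides the other rules and sends the user to Access$(1)$.

A meeting takes place on channel 1. Call a slot a *silence* if channel 1 is on and nobody transmits on it. Every participant recognizes a silence: a user who senses receives $a$ exactly then, and a user who transmits knows that the slot is not one. The meeting has three parts.

1. *Naming.* Time is divided into frames of $K+1$ slots. An unnamed user transmits in a uniformly chosen one of the first $K$ positions, and adopts it as her name if she succeeds. A named user transmits in her own position. Users still unnamed also transmit in the last position. Naming ends at the first silence in the last position.

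2. *Census.* The frames continue, with every user transmitting in her own position. She also transmits in the last position until a private coin of bias $\delta$, tossed once per frame, first shows a head. The census ends at the first silence in the last position. A name is declared vacant if its position had a silence during the census. The remaining names give the number of users and their ranks.

3. *Dialogue.* The users run the dialogue for that number of users, announcing each word bit by bit. To send a bit $b$, the speaker uses pairs of slots numbered $0,1$. She senses in slot $b$ and transmits in slot $1-b$. The first silence reveals $b$ to everyone and ends the announcement.

Participants sense whenever they do not transmit. At the end, user $i$ enters Access$(\sigma(i))$, or Idle if $\sigma(i)>N$. In any situation not covered by these rules she enters Idle. The automaton has $O(M)$ states.

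**Lemma 1.** *Suppose $K'\le K$ users are present, their targets are feasible, and the dialogue for $K'$ users satisfies (2). Then, from every joint initial state, $G_i(t)\ge(r_i-O(\delta))t$ for all $t\ge1/(\delta\lambda)$.*

### C. Drawing the Assignment

The first dialogue uses no registers. Let $r_i'=\max(r_i,\eta_K)$. Let $\nu$ be the smallest positive difference among $\eta_1,\dots,\eta_K$, with $\nu=1$ if there is none.

The word holds a tentative assignment $\sigma$. Write $X_i=\eta_{\sigma(i)}$. User $i$ has *surplus* $s_i=(X_i-r_i')^+$ and *deficit* $d_i=(r_i'-X_i)^+$. An *exchange* has three steps.

1. A uniformly chosen user $i$ makes an offer with probability $s_i$. If she does not, the exchange ends.
2. A race is run among coins of biases $d_1,\dots,d_K$ and a dummy coin of bias $\delta$.
3. If user $j$ wins, then $i$ and $j$ swap channels with probability $\nu/(X_i-X_j)$.

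Exchanges are repeated. Before each one, the dialogue stops with probability $\delta$ and outputs $\sigma$.

**Lemma 2.** *If at most one channel is intermediate, this dialogue is well defined and satisfies (2), with $M=1$ and $T=O(\delta^{-2})$.*

With two intermediate channels, a user with a surplus may hold a channel no better than that of a user with a deficit, and step 3 fails. The next two dialogues use arithmetic on the targets. They store the digits in transition probabilities and spread the pointer to a digit over several users.

**Lemma 3.** *For $K\ge4$ and any channels, some dialogue satisfies (2) with $M=O((L/\ln L)^{1/2})$ and $T=\delta^{-O(1)}$. The exponent is an absolute constant.*

**Lemma 4.** *If $N=3$, $\eta_1>\eta_2>\eta_3$ and $K\ge6$, some dialogue satisfies (2) with $M=O((L/\ln L)^{1/4})$ and finite $T$.*

## IV. Main Results

**Theorem 1.** *There is an absolute constant $c_1$ such that the following holds in the model of Section II, for fixed $K$, fixed channels and any fixed $c_2>1$.*

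*(i) If at most one channel is intermediate, then $S(\epsilon,n)=O(1)$ for all $n\ge\epsilon^{-c_1}$.*

*(ii) If at least two channels are intermediate, then for $\epsilon^{-c_1}\le n\le\exp(L^{c_2})$,*

$$
S(\epsilon,n)=\Theta\left(\sqrt{\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}}\right).
$$

*Both upper bounds are attained by identical automata that work from arbitrary initial states and for any unknown number $K'\le K$ of users.*

Patience can reduce the memory requirement, but it cannot make it bounded.

**Theorem 2.** *If at least two channels are intermediate, then*

$$
S(\epsilon,\infty)=\Omega\big((L/\ln L)^{1/4}\big).
$$

*This order is exact when $N=3$, $\eta_1>\eta_2>\eta_3$ and $K\ge6$.*

In particular, with two intermediate channels, no finite-state policy gives every user sublinear regret at every point of $\mathscr R$.

The same methods apply to spatial reuse. Let $K$ named links start together on one always-on channel with conflict graph $\mathcal G$. A transmission succeeds when no neighbour transmits. After each slot, every link learns which links transmitted. Define $S_{\mathcal G}(\epsilon,n)$ as before, with $\mathscr R$ replaced by the convex hull of the indicator vectors of independent sets.

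**Theorem 3.** *In this model, $S_{\mathcal G}(\epsilon,\infty)$ stays bounded as $\epsilon\to0$ if and only if $\mathcal G$ has no induced path on four vertices. If it has one, then $S_{\mathcal G}(\epsilon,\infty)=\Omega((L/\ln L)^{1/4})$, and $S_{\mathcal G}(\epsilon,n)=\Theta((L/\ln L)^{1/2})$ for $n$ in the range of Theorem 1(ii).*

The lower bounds in Theorem 3 also hold under weaker feedback, such as carrier sensing and acknowledgments.

Complete proofs are in the Appendix. We outline the lower bounds here.

Suppose some users know a number $x$ and the others know a number $y\ge x$. Their targets can be arranged so that any efficient policy must leave an amount $y-x+O(\epsilon)$ of a certain capacity constraint unused. The policy therefore computes a difference. On the other hand, a stationary average is a ratio of polynomials with nonnegative coefficients in the transition probabilities, and only $V=O(S^2)$ of those probabilities depend on $x$ (Lemma 5).

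When time is limited, extremely small probabilities have no effect, and a packing argument gives $L=O(V\ln L)$ (Lemma 6). When time is unlimited, one probability can encode $x$ in its order of magnitude, and packing fails. We show instead that two monomials must often be of comparable size. Each such coincidence fixes one more linear form in the logarithms of the probabilities, which can happen only $V$ times (Lemma 7).

## V. Conclusion

On Bernoulli on-off channels, a fixed number of distributed users can approach the entire centralized throughput region. They can do so with bounded memory exactly when at most one channel is intermediate. In all other cases they need $\Theta(\log\log(1/\epsilon))$ bits, and under polynomial settling time we have found the exact order of the number of states.

With unlimited time, the exponent of $L/\ln L$ lies between $1/4$ and $1/2$, and we have determined it only for three distinct channels and $K\ge6$. The dependence on $K$ and the case of channels with memory also remain open.

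## Appendix

### A. Proof of Lemma 1

Call Idle, Access$(k)$ and Check$(k)$, for $k\ge2$, *passive*. Call a user in Access$(1)$ an *anchor*. A joint state is *clean* if all users are passive.

*Recovery.* We show that from any joint state the mean time to reach a clean state is $O(1/\lambda)$.

If the state is not clean and has no anchor, some user is in a control state. An anchor then appears with probability at least $\kappa$ per slot.

Now consider a maximal stretch of slots in which an anchor exists. It contains no silence, so passive users stay passive. Each user is therefore an anchor at most once, and the stretch has mean length at most $K/\lambda$.

Fix an anchor present at the start of the stretch. The probability that she retires before the timeout coin of a given control user first fires is at most $\lambda/\kappa=\delta$. So the stretch ends in a clean state with probability at least $1-K\delta\ge1/2$. This proves the claim.

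*One cycle.* A cycle starts in a clean state. It ends at the first return to the clean states after leaving them. Call it *regular* if none of the following occurs before its meeting ends:

1. A user enters Jam before all users have entered Pause.
2. A user leaves Jam before all users have entered Jam.
3. The census misses a vacant name.
4. A timeout occurs.

In a regular cycle there is a slot in which all users are in Jam. The next silence therefore finds all of them in Listen, and they start the meeting together. Names are distinct and announcements have no errors, so the meeting runs the intended dialogue.

We bound the probability of each event in the absence of earlier irregularities. While nobody transmits on channel 1, all users reach Pause in mean time $O(\delta^{-1})$. Hence event 1 has probability $O(\delta^2\cdot\delta^{-1})$. Likewise, event 2 has probability $O(\delta^3\cdot\delta^{-2})$. The census lasts at least a geometric number of frames with parameter $\delta$, so event 3 has probability at most $K\delta/\eta_1$.

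An unnamed user obtains a name with probability at least $\eta_1/K$ per frame, and an announced bit takes $O(1)$ slots on average. So the mean time until the meeting ends or an irregularity occurs is $O(T+\delta^{-3})$. By the choice of $\kappa$, event 4 has probability $O(\delta)$. The cycle is thus regular with probability $1-O(\delta)$.

A regular meeting is followed by an access period of mean length $1/\lambda$, which ends in a clean state. In each slot of that period, each assigned user is alone on her channel and transmits with probability at least $1-\delta$. By (2), the expected number of successes of user $i$ in a cycle is at least $(r_i-O(\delta))/\lambda$.

By the recovery bound, the mean length of a cycle is at most

$$
O(T+\delta^{-3})+\frac1\lambda+O(\delta)\,O(1/\lambda)=\frac{1+O(\delta)}{\lambda}.
$$

Hence, from every clean state, the expected successes in a cycle are at least $r_i-O(\delta)$ times its expected length.

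*Summation.* Add this inequality over the cycles that start within the first $t$ slots. This is valid because membership in that collection is known when a cycle starts. The time before the first cycle has mean $O(1/\lambda)$, and so does the part of the last cycle after slot $t$. Therefore

$$
G_i(t)\ge(r_i-O(\delta))\,t-O(1/\lambda).\qquad\blacksquare
$$

### B. Proof of Lemma 2

Suppose $s_i>0$ and $d_j>0$. Then $i\ne j$, $X_i>\eta_K$ and $X_j<\eta_1$. If $X_i\le X_j$, both users would hold intermediate channels. Hence $X_i-X_j\ge\nu$, and step 3 is well defined.

The vector $\mathbf r$ is dominated by an average of assignment rate vectors. Every coordinate of that average is at least $\eta_K$, so it also dominates $\mathbf r'$. Consequently $\sum r_i'\le\sum X_i$, which means that $U=\sum s_i$ is at least $W=\sum d_i$.

Given the pair $(i,j)$, step 3 transfers exactly $\nu$ from $i$ to $j$ in expectation. So a user with a surplus loses at most $\nu s_i/K$ in expectation. A user with a deficit gains

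$$
\frac{\nu U}{K}\cdot\frac{d_j}{W+\delta}\ \ge\ \frac\nu K\cdot\frac{d_jW}{W+\delta}\ \ge\ \frac\nu K\,(d_j-\delta).
$$

For every user, then,

$$
\mathbb E[X_i^{\rm new}\mid\sigma]\ge X_i+\frac\nu K\,(r_i'-\delta-X_i).\tag{3}
$$

After $t$ exchanges, $\mathbb EX_i\ge r_i'-\delta-(1-\nu/K)^t$. Averaging over the independent geometric number of exchanges gives $\mathbb EX_i\ge r_i-\delta-K\delta/\nu$.

There are $O(1/\delta)$ exchanges on average, and each has mean length $O(1/\delta)$. $\blacksquare$

### C. Proof of Lemma 3

Let $q=\lfloor(\log_2L)/10\rfloor$ and $Q=2^q$. Let $M$ be the least power of two for which

$$
B:=M^2q\ge\log_2(1/\delta).
$$

Then $B\le4\log_2(1/\delta)$ and $M=\Theta((L/\ln L)^{1/2})$.

*Step 1: table lookup.* Suppose two registers hold an index $(\alpha,\beta)\in\{0,\dots,M-1\}^2$. A third, the *scratch register*, has room for a counter up to $\log_2M$. One further register is empty. The word records who holds what.

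Let $\tau$ be any table of $M^2$ probabilities determined by the word and the target of user $i$. We show how to toss a coin of bias $\tau(\alpha,\beta)$ without losing the stored values.

First free the register of user $i$, if necessary, by counting its content down while the empty register counts up. Then do the following.

1. Copy $\alpha$ to user $i$. Its holder rotates the bits of $\alpha$ through one full turn, announcing each, while the scratch register counts the rotations.
2. In a single step, user $i$ draws $\beta'$ uniformly, announces a toss of bias $\tau(\alpha,\beta')$, and replaces her copy of $\alpha$ by $\beta'$.
3. Compare $\beta'$ with $\beta$ by rotating both, and then clear her register. Keep the toss if they agree, and repeat otherwise.

The retained toss has bias $\tau(\alpha,\beta)$. The mean number of steps is $O(M\log M)$.

*Step 2: reading a bit.* Suppose user $i$ knows a $B$-bit number as a function of her target. Cut it into $M^2$ pieces $d(\alpha,\beta)\in\{0,\dots,Q-1\}$. Put $\theta=2^{-B/Q}$. Step 1 provides a coin of bias $\theta^{d}$, where $d=d(\alpha,\beta)$.

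To decide whether $d\le t$, race this coin against a coin of bias $\theta^{t+1/2}$, with $t$ kept in the scratch register. Both biases are at least $2^{-B}$. The odds in favour of the larger are at least $\theta^{-1/2}$.

Run batches of $4Q$ races until one batch is unanimous. This takes at most $2^{4Q}$ batches on average. The verdict is wrong with probability at most $\theta^{2Q}=2^{-2B}$.

Trying $t=0,1,\dots$ in turn finds $d$, and the holder of the scratch register announces the required bit. A read takes $2^{O(B)}$ steps on average and fails with probability at most $Q2^{-2B}$.

The scratch register holds a bit position, the threshold $t$, a race counter and a rotation counter. Together they take $O(qQ^2\log M)=o(M)$ values, so they fit.

*Step 3: affine functions.* Let $b(\mathbf r)=\sum_ib_i(r_i)$ belong to a fixed finite family of affine functions. Choose a constant $\Gamma$ so large that

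$$
z_i=\frac1{2K}+\frac{b_i(r_i)}\Gamma\in\Big[\frac1{4K},\frac3{4K}\Big]
$$

for every member of the family and every $r_i\in[0,1]$. Round each $z_i$ up to $B$ binary places, and let $\hat z\in(0,1)$ be the sum of the rounded values. Then $\hat b=\Gamma(\hat z-\frac12)$ satisfies $b\le\hat b\le b+O(\delta)$.

Using Step 2, the users produce the bits of $\hat z$ from least to most significant, keeping the carry in the word. The leading bit tells whether $\hat b\ge0$. If so, the other bits are the expansion of $2\hat b/\Gamma$.

A number produced in this order can be compared with a uniformly random number drawn digit by digit. Only the result of the comparison so far needs to be kept. Thus $O(B)$ reads decide whether $\hat b\ge0$ and, if it is, supply a coin of bias $2\hat b/\Gamma$.

*Step 4: sampling.* The polytope $\mathscr R$ has nonempty interior. By Carathéodory's theorem it is covered by the finitely many nondegenerate simplices spanned by its vertices. For each such simplex, the barycentric coordinates $b_v(\mathbf r)$ are affine and satisfy

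$$
\sum_vb_v=1,\qquad\sum_vb_v\,v=\mathbf r .
$$

Search for a simplex with $\hat b_v\ge0$ for all its vertices. Any simplex containing $\mathbf r$ qualifies. Race the $K+1$ coins of the simplex found. Their biases sum to at least $2/\Gamma$, so the race needs $O(1)$ tosses on average. The winning vertex has mean

$$
\frac{\sum_v\hat b_v\,v}{\sum_v\hat b_v}=\mathbf r+O(\delta).
$$

Output an assignment whose rate vector dominates that vertex.

A run without errors makes $O(B)$ reads on average. So the probability of any failed read is $O(BQ2^{-2B})=O(\delta)$. The mean number of steps until the end or the first failed read is at most some $T_0=2^{O(B)}=\delta^{-O(1)}$.

Finally, halt with an arbitrary output if no simplex is found, and also with probability $\delta/T_0$ at every step. This adds $O(\delta)$ to the error probability and guarantees $T\le T_0/\delta$. $\blacksquare$

This proof applies unchanged to any polytope in $[0,1]^K$ with nonempty interior, with a vertex as the output.

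### D. Proof of Lemma 4

*Reduction to one subtraction.* We modify the exchange of Section III-C. Here $\eta_K=0$, so $\mathbf r'=\mathbf r$. Let users $i_1$ and $i_2$ hold channels 1 and 2.

If $i_2$ has no deficit, every user with a surplus holds a strictly better channel than every user with a deficit. The usual exchange then applies.

Otherwise put $x=r_{i_2}-\eta_2$ and $y=\eta_1-r_{i_1}$. By (1), $0<x\le y\le1$. Make three changes:

- User $i_2$ stays out of the race.
- When $i_2$ is chosen in step 1, she makes an offer with probability $x$. She then swaps with $i_1$ with probability $\nu/(\eta_1-\eta_2)$, and the exchange ends.
- When $i_1$ is chosen, she makes an offer with probability $y-x$ instead of $y$.

In expectation, $i_2$ gains $\nu x/K$ and $i_1$ loses at most $\nu y/K$. For the race, $U$ and $W$ both fall by $x$. Every offering user holds a strictly better channel than every possible winner. So (3) still holds.

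It therefore suffices to construct a coin of bias $(y-x)/3+O(\delta)$. After dividing all other offer probabilities by 3, we obtain (3) with $\nu/3$ in place of $\nu$ and $O(\delta)$ in place of $\delta$.

*Digit differences.* Keep $q$ and $Q$ from Appendix C. Let $M$ be the least power of two with $M^4q\ge\log_2(1/\delta)$, and put $H=M^2$.

Round $x$ and $y$ down to fractions in $[0,1)$ with $H^2$ digits in base $Q$. This preserves their order and changes each by at most $\delta$. Split the digits into $H$ consecutive blocks of length $H$. Write $x_{b,l}$ for digit $l$ of block $b$, and define

$$
f_l(x)=\sum_{b=1}^H(8Q)^{-b}x_{b,l}.
$$

If $x$ and $y$ agree in all blocks before $b$, then

$$
\big|(8Q)^b\big(f_l(y)-f_l(x)\big)-(y_{b,l}-x_{b,l})\big|<\tfrac14 .
$$

Put $\rho_b=(8Q)^{-b}/2$. For an integer $t$ with $|t|<Q$, the sign of

$$
f_l(y)-f_l(x)-(2t+1)\rho_b
$$

then tells whether $y_{b,l}-x_{b,l}>t$. This expression has absolute value at least $\rho_b/2$.

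To find the sign, race coins of biases $e^{-\Lambda f_l(y)}$ and $e^{-\Lambda f_l(x)}$. Require in addition $|2t+1|$ heads from a coin of bias $e^{-\Lambda\rho_b}$, on the side of $x$ if $t\ge0$ and on the side of $y$ otherwise. The error probability tends to zero uniformly as $\Lambda\to\infty$. Varying $t$ gives the digit difference.

Each of these coins comes from a table with $M^2$ entries, indexed by $b$ or by $l$ and known to one user. So the lookup of Appendix C applies. We use six registers: two for $b$, two for $l$, one scratch and one empty. The scratch register needs $O(Q^2\log M)=o(M)$ values.

*The coin.* Scan the blocks in order to find the first block $b$ in which $x$ and $y$ differ. If there is none, output a tail. Otherwise let $j_x<j_y$ be the integers represented by that block. Let $\bar x,\bar y\in[0,Q^{-Hb})$ be the contributions of the later blocks. Then

$$
y-x=Q^{-H(b-1)}\cdot\frac{j_y-j_x-1}{Q^H}+\big(Q^{-Hb}-\bar x\big)+\bar y .
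$$

All three terms lie in $[0,1]$. The last two terms and the factor $Q^{-H(b-1)}$ are table entries indexed by $b$, each known to one user.

The digits of $j_y-j_x-1$ are obtained from the digit differences, from least to most significant, starting with a borrow of one. Comparison with a random number, as in Appendix C, gives a coin of bias $(j_y-j_x-1)/Q^H$.

Choose one of the three terms uniformly and toss its coin. The number of races is bounded independently of $\Lambda$, so a large finite $\Lambda$ makes the total error probability at most $\delta$. All mean running times are finite, uniformly in $\mathbf r$. $\blacksquare$

### E. Lemmas for the Lower Bounds

This subsection uses only two properties of the system. First, the joint action determines each user's success probability $g_i\in[0,1]$. Second, it determines the joint law of the feedback symbols, which come from a fixed finite alphabet $F$. Both of our models have these properties, and keep them if bounded control messages are added.

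A *difference family* consists of constants $c_0,C_0>0$, a function $h\ge0$ of the joint action, and feasible targets $\mathbf r(x,y)$ for $0\le x\le y\le c_0$. Each coordinate of $\mathbf r(x,y)$ must depend on $x$ alone or on $y$ alone. Writing $\pi(\cdot)$ for expectation, we require that for every law $\pi$ of the joint action and every $\xi\ge0$,

$$
\pi(g_i)\ge r_i(x,y)-\xi\ \text{ for all }i\quad\Longrightarrow\quad|\pi(h)-(y-x)|\le C_0\,\xi.\tag{4}
$$

**Lemma 5.** *Suppose there are a difference family and an $(\epsilon,n)$-efficient policy with $S\ge2$ states. Put $V=K|F|S^2$ and $D=S^K$. Then there are an integer $m=\Omega(1/\epsilon)$, vectors $p(1),\dots,p(m)\in(0,1]^V$, and polynomials $A_y,B_y$ for $1\le y\le3m$, such that*

$$
\left|\frac{A_y(p(x))}{B_y(p(x))}-(y-x)\right|\le1\qquad\text{for all integers }1\le x\le m,\ \ x\le y\le3m.\tag{5}
$$

*The polynomials have nonnegative coefficients and degree less than $D$ in each variable, and the denominators are positive. If $n<\infty$, every coordinate of every $p(x)$ is at least $\epsilon^2/(nS)$.*

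*Proof.* Put $\omega=C_0(K+3)\epsilon$ and $m=\lfloor c_0/(3\omega)\rfloor$. Consider the finitely many targets $\mathbf r(\omega x,\omega y)$ with $x,y$ as in (5). If $n=\infty$, replace it by a finite $n$ such that $G_i(t)\ge(r_i-2\epsilon)t$ for these targets and all $t\ge n$. In either case,

$$
G_i(t)\ge(r_i-2\epsilon)\,t-n\qquad\text{for all }t.
$$

Pad all automata to exactly $S$ states. The joint state is a Markov chain on $D$ states. We modify it twice.

First, return it to its initial state with probability $\rho=\epsilon/n$ after every slot. The stationary mean of $g_i$ is then

$$
\rho^2\sum_{t\ge1}(1-\rho)^{t-1}G_i(t)\ge r_i-3\epsilon .
$$

Second, in every transition other than a restart, let each automaton jump to a uniform state with probability $\rho\epsilon$. In stationarity, the probability of such a jump since the last restart is at most $K\epsilon$. So the new stationary law $\pi$ satisfies $\pi(g_i)\ge r_i-(K+3)\epsilon$. By (4),

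$$
|\pi(h)/\omega-(y-x)|\le1 .
$$

Let $p(x)$ list the modified transition probabilities of the users whose targets depend on $x$, padded with ones. They are all at least $\rho\epsilon/S$. Every entry of the joint transition matrix is positive. It is a polynomial in $p(x)$, of degree at most one in each variable, whose nonnegative coefficients depend only on $y$.

The Markov chain tree theorem [8], [17] states that the stationary probability of a state $s$ in a finite irreducible chain is proportional to a weight $w_s$. This weight is the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on their edges. Here each tree has $D-1$ edges. Take $A_y=\sum_sh(s)w_s/\omega$ and $B_y=\sum_sw_s$. $\blacksquare$

**Lemma 6.** *Suppose (5) holds for such polynomials and $p(x)\in[p_{\min},1]^V$ for all $x$. Then*

$$
m/3\le\big(1+4VD\ln(1/p_{\min})\big)^V .
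$$

*Proof.* Cover the range of the vector $\ln p(x)$ by cubes of side $1/(4VD)$. If the inequality fails, two points $x<x'$ among $1,4,7,\dots$ fall in the same cube.

Every monomial then changes by a factor of at most $e^{1/4}$ between $p(x)$ and $p(x')$. The coefficients are nonnegative, so $A_{x'}/B_{x'}$ changes by a factor of at most $e^{1/2}<2$. But by (5) it is at least 2 at $p(x)$ and at most 1 at $p(x')$. $\blacksquare$

**Lemma 7.** *Suppose (5) holds for such polynomials, with $V,D\ge2$ and arbitrary positive vectors $p(x)$. Then*

$$
\ln m\le54\,V(V+1)\ln(VD).
$$

*Proof.* Put $Z=(VD)^V\ge16$ and $u(x)=\ln p(x)\in\mathbb R^V$. Each polynomial has at most $Z$ terms. Call an integer vector *short* if its entries have absolute value at most $D$. For $X\subseteq\{1,\dots,m\}$, define

$$
\Phi(X)=\max_I\frac{|X\cap I|}{\sqrt{|I|}},
$$

where $I$ ranges over nonempty integer intervals in $\{1,\dots,m\}$. Say that a vector $w$ is *fixed on* $X$ if $\langle w,u(x)\rangle$ varies by at most $Z^{-20}$ over $X$.

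*Claim.* Suppose $\Phi(X)\ge Z^{27}$, and let $w_1,\dots,w_d$, with $d\ge0$, be linearly independent short vectors fixed on $X$. Then some short vector outside their span is fixed on a subset $X'\subseteq X$ with $\Phi(X')\ge Z^{-27}\Phi(X)$.

The claim implies the lemma. Indeed, $\Phi(\{1,\dots,m\})=\sqrt m$. If $\sqrt m\ge Z^{27(V+1)}$, we could apply the claim $V+1$ times and obtain $V+1$ independent vectors in $\mathbb R^V$. We prove the claim in four steps.

*Step 1: preparation.* Let $\mathcal W$ be the span of $w_1,\dots,w_d$, and put $\gamma=Z^{-18}$. Write a short vector $w\in\mathcal W$ as a combination of the $w_l$. Cramer's rule, applied to a nonsingular integer minor, bounds the coefficients by $d!\,D^d\le Z$. So $\langle w,u(x)\rangle$ varies by at most $VZ\cdot Z^{-20}\le\gamma$ over $X$.

Choose an interval $I$ attaining $\Phi(X)$, put $\ell=|I|$, and replace $X$ by $X\cap I$. This leaves $\Phi(X)$ unchanged. Now $\ell\ge\Phi(X)^2\ge Z^{54}$, and every integer interval $J$ satisfies

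$$
|X\cap J|\le|X|\sqrt{|J|/\ell}.\tag{6}
$$

Let

$$
Y=\big\{\max I+\ell+k\lfloor\ell/Z^2\rfloor:\ 0\le k\le Z^2\big\}\subseteq\{1,\dots,3m\}.
$$

Its points are at least $\ell/(2Z^2)$ apart. Also, $\ell\le y-x\le3\ell$ for all $x\in I$ and $y\in Y$.

*Step 2: ties.* For $(x,y)\in X\times Y$, select a largest term of $A_y(p(x))$ and a largest term of $B_y(p(x))$. Both are positive, by (5). Let $\mathbf j$ and $\mathbf k$ be their exponent vectors.

Call $(x,y)$ *tied* if one of the two polynomials has a term with both of the following properties:

- It is at least $\gamma/Z$ times the selected term.
- Its exponent differs from the selected exponent by a vector outside $\mathcal W$.

Suppose $(x,y)$ is not tied. Then the terms of $A_y$ with exponents outside $\mathbf j+\mathcal W$ sum to at most $\gamma$ times the selected term. Divide each remaining term by $e^{\langle\mathbf j,u(x)\rangle}$. By Step 1, the result is within a factor $e^\gamma$ of its value at a fixed reference point of $X$. Hence

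$$
\big|\ln A_y(p(x))-\langle\mathbf j,u(x)\rangle-\varphi(\mathbf j,y)\big|\le2\gamma,
$$

where $\varphi$ does not depend on $x$. The same holds for $B_y$.

By (5), $\ln(A_y/B_y)$ is within $2/\ell\le\gamma$ of $\ln(y-x)$. So, for a function $\psi$ that does not depend on $x$,

$$
\big|\ln(y-x)-\langle\mathbf j-\mathbf k,u(x)\rangle-\psi(\mathbf j,\mathbf k,y)\big|\le5\gamma.\tag{7}
$$

*Step 3: at least half of $X$ has a tie.* Suppose $x$ is tied with no $y\in Y$. Since $|Y|>Z^2$, two points $y<y'$ of $Y$ give the same pair $(\mathbf j,\mathbf k)$. Label $x$ by $(y,y',\mathbf j,\mathbf k)$. There are at most $Z^6$ labels.

Subtracting the two instances of (7) shows that

$$
\ln\frac{y'-x}{y-x}
$$

is within $10\gamma$ of a number that depends only on the label. Between the endpoints of $I$, this function of $x$ has derivative

$$
\frac{y'-y}{(y-x)(y'-x)}\ge\frac1{18Z^2\ell}.
$$

So two points with the same label differ by at most $360Z^{-16}\ell$. All points with that label therefore lie in an interval of at most $400Z^{-16}\ell$ integers. By (6), there are at most $20Z^{-8}|X|$ of them. Summing over labels, at most $20Z^{-2}|X|\le|X|/2$ points have no tie.

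*Step 4: fixing a new vector.* Label each remaining $x$ by one of its ties. The label records $y$, the polynomial concerned, the selected exponent $\mathbf e$ and the competing exponent $\mathbf e'$. There are at most $4Z^4$ labels. The vector $w=\mathbf e'-\mathbf e$ is short and lies outside $\mathcal W$.

The ratio of the two terms lies in $[Z^{-19},1]$, and their coefficients depend only on the label. So $\langle w,u(x)\rangle$ lies in an interval of length $19\ln Z$ determined by the label. Cut that interval into at most $Z^{22}$ pieces of length at most $Z^{-20}$.

Some label and some piece account for a set $X'\subseteq X$ with

$$
|X'|\ge\frac{|X|}{8Z^{26}}\ge Z^{-27}|X| .
$$

The corresponding $w$ is fixed on $X'$, and $\Phi(X')\ge|X'|/\sqrt\ell\ge Z^{-27}\Phi(X)$. $\blacksquare$

Since $V=O(S^2)$ and $D=S^K$, Lemmas 5–7 give the following whenever a difference family exists:

$$
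L=O\big(S^2(\ln S+\ln L)\big)\ \text{ if }n\le\exp(L^{c_2}),\qquad L=O(S^4\ln S)\ \text{ for all }n\le\infty.\tag{8}
$$

These imply $S=\Omega((L/\ln L)^{1/2})$ and $S=\Omega((L/\ln L)^{1/4})$, respectively.

### F. Proofs of Theorems 1 and 2

*Upper bounds.* Reducing the number of users cannot increase the number of intermediate channels. So Lemmas 1 and 2 give Theorem 1(i) for every $K'\le K$.

For Theorem 1(ii), use Lemma 3 when $K'\ge4$. When $K'\le3$, at most one channel is intermediate, and Lemma 2 applies. In all these cases the settling time $(T+\delta^{-3})/\delta^3$ is at most $\epsilon^{-c_1}$, for an absolute constant $c_1$ and small $\epsilon$.

Lemmas 1 and 4, with $K'=K$, give the upper bound in Theorem 2.

*Lower bounds.* By (8), it suffices to construct a difference family. With two intermediate channels, there is an index $j$ such that

$$
\eta_1>\eta_j\ge\eta_{j+1}>\eta_K .
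$$

In particular, $2\le j\le K-2$. Write $E_l=\eta_1+\dots+\eta_l$, and put

$$
\alpha=\frac{E_j}{j},\qquad\beta=\frac{E_K-E_j}{K-j}.
$$

Then $\alpha>\beta>0$. Give the first $j$ users the target $\alpha$ and the others the target $\beta$.

The partial sums of this vector interpolate the concave sequence $E_l$ linearly between $l=0$, $j$ and $K$. That sequence is affine on neither of the two ranges. Hence the only nonempty sets for which (1) is tight are $\{1,\dots,j\}$ and $\{1,\dots,K\}$.

Now change four targets:

$$
r_1=\alpha+x,\qquad r_2=\alpha-y,\qquad r_{K-1}=\beta-x,\qquad r_K=\beta+y .
$$

The total remains $E_K$, and the first $j$ targets sum to $E_j-(y-x)$. So $\mathbf r(x,y)\in\mathscr R$ for $0\le x\le y\le c_0$, if $c_0$ is small enough.

Let $h=E_j-\sum_{i\le j}g_i$, which is nonnegative. Assume the hypothesis of (4). Summing it over $i\le j$ gives $\pi(h)\le y-x+j\xi$. Summing it over $i>j$ and using $\sum_ig_i\le E_K$ gives $\pi(h)\ge y-x-(K-j)\xi$. Thus (4) holds with $C_0=K$. $\blacksquare$

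### G. Proof of Theorem 3

*Lower bounds.* Let links $1,2,3,4$ form an induced path, in that order. For $0\le x\le y\le1$, set

$$
(r_1,r_2,r_3,r_4)=(1-x,\ x,\ 1-y,\ y),
$$

and give all other links the target zero. This vector is the mixture of the independent sets $\{2,4\}$, $\{1,4\}$ and $\{1,3\}$ with weights $x$, $y-x$ and $1-y$.

Put $h=1-g_2-g_3\ge0$. Since $g_1+g_2\le1$ and $g_3+g_4\le1$, the hypothesis of (4) places $\pi(g_2)$ within $\xi$ of $x$, and $\pi(g_3)$ within $\xi$ of $1-y$. This is a difference family, so (8) applies.

*Running a dialogue.* A speaker announces a bit by transmitting or staying quiet. The links alternate between a dialogue and an access period, in which the chosen independent set transmits. Link 1 ends the access period with probability $\lambda=\delta/T$ per slot, by reversing her action once.

The cycles are independent and identically distributed, and an $O(\delta)$ fraction of the time is lost. For $K\ge4$, use the dialogue of Lemma 3 on the independent set polytope. By its halting rule, the remaining length of a cycle always has mean $O(1/\lambda)$. The summation in Appendix A then gives polynomial settling time with $O((L/\ln L)^{1/2})$ states.

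*Graphs with no induced four-vertex path.* In such a graph, every induced subgraph $\mathcal H$ with at least two vertices is either the disjoint union or the complete join of two smaller graphs $\mathcal H_1,\mathcal H_2$ [18].

Give link $i$ the weight $v_i=r_i+\delta\le2$. Write $v(C)$ for the weight of a set $C$, and $\mu(\mathcal H)$ for the largest weight of a clique in $\mathcal H$. Feasibility implies $\mu(\mathcal G)\le1+K\delta$.

Select an independent set recursively:

- At a single vertex, select it.
- At a disjoint union, recurse into both parts.
- At a join, race the nonempty cliques $C$ of $\mathcal H$, using coins of bias $\prod_{i\in\mathcal H}\exp(-\Lambda(2-v_i\mathbf 1_{i\in C}))$. Then race the members of the winning clique with biases $v_i/2$. Recurse into the part that contains the winner.

Each factor in the product is known to one link, so no registers are needed.

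At a join, clique $C$ wins with probability proportional to $e^{\Lambda v(C)}$. As $\Lambda\to\infty$, its weight tends in probability to $\mu(\mathcal H)=\mu(\mathcal H_1)+\mu(\mathcal H_2)$, uniformly in $\mathbf r$. Hence $v(C\cap\mathcal H_l)$ tends to $\mu(\mathcal H_l)$ for $l=1,2$. All weights are at least $\delta$, so part $l$ is chosen with probability $\mu(\mathcal H_l)/\mu(\mathcal H)+o(1)$, again uniformly.

By induction, link $i$ is selected from $\mathcal H$ with probability at least $v_i/\mu(\mathcal H)-o(1)$. For $\mathcal H=\mathcal G$ and a large finite $\Lambda$, this is at least $r_i-O(\delta)$. The dialogue has uniformly bounded mean length. The renewal reward theorem therefore gives $S_{\mathcal G}(\epsilon,\infty)=O(1)$. $\blacksquare$
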